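# Step-Proportional Noise Enables Saddle-Point Escape and Exact Convergence in Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Robust Proximal Primal-dual algorithm (RPP) of Ou and Lu, in which each node masks its messages with noise bounded by a multiple of its own last step. Such noise dies out as the iterates approach any stationary point, saddle points included. We show that it nevertheless moves the network away from saddle points efficiently. Suppose the noise is uniform in the permitted balls, and fix the network and the problem constants. With high probability, and for all small $\delta$ simultaneously, only $\mathcal O(\delta^{-4}\log^2(d/\delta))$ iterates of the entire infinite run have a Hessian eigenvalue below $-\delta$, where $d$ is the dimension. The algorithm uses neither a target accuracy nor the Lipschitz constant of the Hessian, and it converges exactly. We also prove a matching lower bound for this algorithm on every network, including the squared logarithm.

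## I. INTRODUCTION

Many learning and estimation tasks over networks are nonconvex. In these tasks a small gradient does not certify a useful solution, because the iterate may be near a saddle point. A distributed method should therefore reach second-order stationarity, preferably without coordination beyond its usual exchanges.

Randomly initialized primal-dual and gradient-tracking methods avoid strict saddles asymptotically [2], [3], but even gradient descent may need exponential time to pass them [4]. Additive noise removes this obstacle. Perturbed gradient descent finds an $\epsilon$-second-order stationary point in $\mathcal O(\epsilon^{-2}\log^4(d/\epsilon))$ iterations [5]. Momentum with an explicit search for negative curvature needs $\tilde{\mathcal O}(\epsilon^{-7/4}\log d)$ [6]. Finite-time guarantees for distributed methods appear in [7]–[10]. Closest in spirit to our question is [11], where additive privacy noise, combined with diminishing stepsizes, also provides saddle avoidance.

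However, these finite-time results use noise whose scale does not shrink with the steps of the algorithm, with parameters tuned to the target accuracy or decaying on a schedule. Randomness that vanishes at stationary points, as in randomized coordinate descent, is known to give asymptotic avoidance [12]. Ou and Lu [1] recently introduced noise of this vanishing kind to obscure messages: in their algorithm RPP, the noise at node $i$ is at most a multiple of $\|x_i^k-x_i^{k-1}\|$. Their analysis treats it as a disturbance and concerns first-order stationarity.

In this paper, we ask whether this noise is enough to escape saddle points. Our contributions are as follows.

1) We bound the total number of iterates of RPP with curvature below $-\delta$, for all small $\delta$ in a single run (Theorem 2). To our knowledge, this is the first finite-time second-order guarantee for step-proportional noise, even on one node. Its logarithmic factor has exponent two, compared with four in [5]; see Table I.

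2) The bound is attained on every network, up to an absolute constant, once $d/\delta$ is large (Theorem 3).

3) The same run converges exactly. On coercive strict-saddle problems with nondegenerate minima, it converges linearly to a local minimizer (Proposition 1). With Chebyshev acceleration, second-order stationarity costs only a polylogarithmic factor more communication than the first-order bound of [1] (Proposition 2).

4) As a preliminary, we improve the first-order rate of RPP from $\mathcal O(\gamma^2/T)$ to $\mathcal O(\gamma/T)$, where $\gamma$ is the condition number of the weight matrix. We also remove two of the four noise conditions of [1] (Theorem 1).

| Method | Noise | Uses $\epsilon$ | Second-order guarantee |
|---|---|---|---|
| Random start [2], [3] | none | no | asymptotic |
| Perturbed descent [5], one node | additive | yes | $\mathcal O(\epsilon^{-2}\log^4(d/\epsilon))$ |
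| Accelerated curvature search [6], one node | additive | yes | $\tilde{\mathcal O}(\epsilon^{-7/4}\log d)$ |
| RPP in [1] | step-proportional | no | none |
| **RPP, this paper** | step-proportional | no | $\Theta(\epsilon^{-2}\log^2(d/\epsilon))$ |

*TABLE I: Iteration bounds for a fixed network and fixed problem constants.*

Section II states the problem and Section III the algorithm. Section IV gives the upper bounds, Section V gives the lower bound, and Section VI concludes. All proofs are in the Appendix.

*Notations:* On $\mathbb R^{Nd}$ we use the normalized inner product $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_i x_i^{\mathsf T}y_i$. The consensus space $\mathcal S=\{\mathbf x:x_1=\dots=x_N\}$ is then isometric to $\mathbb R^d$, and we identify the two. We write $\mathbf J$ for the orthogonal projector onto $\mathcal S$, and set $\bar x=\mathbf J\mathbf x$ and $\mathbf x_\perp=\mathbf x-\bar x$. The pseudoinverse is denoted by $\dagger$. For a sequence $a$, we put $\dot a^k=a^k-a^{k-1}$ and $\|a\|_\omega^2=\sum_{k\ge0}\omega_k^2\|a^k\|^2$, with undefined terms omitted. The letter $C$ denotes absolute constants that may change between occurrences.

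## II. PROBLEM FORMULATION

A connected network of $N$ nodes solves
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),$$
where node $i$ holds $f_i$. Let $\nabla\tilde f(\mathbf x)$ stack the gradients $\nabla f_i(x_i)$, and let $\nabla^2\tilde f(\mathbf x)$ be the corresponding block-diagonal Hessian.

**Assumption 1.** Each $f_i$ is twice differentiable, $\|\nabla^2f_i\|\le M$, and $\nabla^2f_i$ is $M_2$-Lipschitz, where $M,M_2>0$.

**Assumption 2.** The function $f$ is bounded below, and $g_0:=\|\nabla\tilde f(0)\|>0$.

The algorithm starts at $0$ and never moves if $g_0=0$, so the last condition is necessary. We set
$$\Delta=f(0)-\inf f+g_0^2/M .$$

**Assumption 3.** The weight matrix $\mathbf L=\mathbf P\otimes\mathbf I_d$ is symmetric with null space $\mathcal S$, and its nonzero eigenvalues lie in $[1/\gamma,1]$. For $N=1$ we take $\gamma=1$.

A point $x$ is *$\epsilon$-second-order stationary* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{M_2\epsilon}$.

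## III. ALGORITHM DEVELOPMENT

### A. Iteration and Parameters

Starting from $\mathbf x^{-1}=\mathbf x^0=\mathbf p^0=0$, the RPP iteration of [1] is
$$
\begin{aligned}
\mathbf x^{k+1}&=\mathbf x^k-\mathbf G\Big(\nabla\tilde f(\mathbf x^k)+\mathbf r^k+\rho\mathbf L\big((1+\eta)\mathbf x^k+\mathbf p^k+\mathbf e^k\big)\Big),\\
\mathbf p^{k+1}&=\mathbf p^k+\mathbf x^{k+1}_\perp .
\end{aligned}\tag{1}
$$
The nodes actually store the running sum of the iterates. The vector $\mathbf p^k$ is its component in $\mathcal S^\perp$, which is the only part that affects (1). An iteration uses two exchanges, masked by $\mathbf e^k$ and $\mathbf r^k$.

We choose
$$\mathbf G=\alpha\big(\mathbf I-\tfrac12\mathbf L\big),\qquad \alpha=\frac{c^2}{\gamma M},\qquad \rho=\frac{\gamma M}{c},\qquad |\eta|\le\tfrac12, \tag{2}$$
where $c>0$ is a sufficiently small absolute constant. In Lemma 1, and in estimates that display $c$ explicitly, $C$ does not depend on $c$. We write $s_k=\|\dot{\mathbf x}^k\|$ for the step length.

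### B. Step-Proportional Noise

For $0<\sigma_r\le M$ and $0\le\sigma_e\le1$, we require
$$\|r_i^k\|\le\sigma_r\|\dot x_i^k\|,\qquad \|e_i^k\|\le\sigma_e\|\dot x_i^k\|. \tag{3}$$
These are the two size conditions of [1, Assumption 4]. That assumption places the same bounds on $\dot r_i^k$ and $\dot e_i^k$. We do not impose those increment conditions, which cannot be met together with (3) when $\|r_i^{k-1}\|>2\sigma_r\|\dot x_i^k\|$.

The natural way to satisfy (3) is
$$r_i^k=\sigma_r\|\dot x_i^k\|\,\xi_i^k,\qquad e_i^k=\sigma_e\|\dot x_i^k\|\,\tilde\xi_i^k, \tag{4}$$
where the *directions* $\xi_i^k,\tilde\xi_i^k$ are independent and uniform in the unit ball of $\mathbb R^d$. The state $Z^k=(\mathbf x^k,\mathbf x^{k-1},\mathbf p^k)$ is then a Markov chain. Let $\mathcal F_k$ be the $\sigma$-field generated by the directions drawn before iteration $k$.

### C. Communication Acceleration

Let $\chi$ be the condition number of a graph Laplacian on $\mathcal S^\perp$. The variant RPP-CA takes $\mathbf L$ to be a normalized Chebyshev polynomial of degree $\lceil\sqrt\chi\rceil$ in that Laplacian. It uses $2\lceil\sqrt\chi\rceil$ communication rounds per iteration. By [1, Lemma 5], it satisfies Assumption 3 with $\gamma\le\coth^2(1/2)<5$. Our analysis uses no sparsity of $\mathbf L$, so it covers both variants.

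## IV. CONVERGENCE ANALYSIS

Assumptions 1–3 and the parameters (2) are in force from now on. A *weight* is a finitely supported sequence $\omega_k\ge0$ with $\omega_{k+1}\le(1+\alpha M)\omega_k$. The first lemma controls the disagreement between nodes.

**Lemma 1.** Let $\mathbf u^k,\mathbf q^k\in\mathcal S^\perp$ vanish for $k\le0$. Suppose that, for $k\ge0$,
$$\dot{\mathbf q}^k=\mathbf u^k,\qquad \dot{\mathbf u}^{k+1}=-\mathbf G(\mathbf a^k+\mathbf h^k)_\perp-\rho\mathbf G\mathbf L\big((1+\eta)\mathbf u^k+\mathbf q^k+\mathbf e^k\big),$$
where $\|\mathbf h^k\|\le M(\|\mathbf u^k\|+t_k)$ and $\|\mathbf e^k\|\le t_k$. Put $A_0=\sqrt{\alpha/M}\,\|\mathbf a^0_\perp\|$ and $A_k=\|\dot{\mathbf a}^k_\perp\|/M$ for $k\ge1$. Then every weight satisfies
$$c^{-1/2}\|\dot{\mathbf u}\|_\omega+\gamma^{-1/2}\|\mathbf u\|_\omega\le C\big(\|t\|_\omega+\|A\|_\omega\big).$$

**Theorem 1.** For any noise satisfying (3), random or not,
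$$\sum_{k\ge0}\Big(s_k^2+\alpha^2\|\nabla f(\bar x^k)\|^2+\gamma^{-1}\|\mathbf x_\perp^k\|^2\Big)\le C\alpha\Delta .$$

In particular, the mean of $\|\nabla f(\bar x^k)\|^2$ over $T$ iterations is $\mathcal O(\gamma M\Delta/T)$. Stepsizes of order $1/(\gamma M)$ are known for related methods without step-proportional noise [13].

From here on, the noise is given by (4). As in [5], we aim to show that two nearby runs cannot both stay near a saddle point. Three new difficulties arise:

- Some nodes may be injecting almost no noise.
- Two runs with the same directions receive different noise, because their steps differ.
- The steps may be arbitrarily small when negative curvature is first met.

The next lemma resolves the first difficulty by showing that noise spreads from any moving node to the whole state. Define
$$\Gamma=\sqrt\gamma\,\log(2N)\,\log(2N\gamma M/\sigma_r).$$

**Lemma 2.** Almost surely, $s_j>0$ for all $j\ge1$. Moreover, there are an integer $D\le C\sqrt\gamma\log(2N)$ and a number $\Xi\ge1$ with $\log\Xi\le C(\Gamma+\log d)$ such that the following holds. For $j\ge1$ and any $\mathcal F_j$-measurable $\Phi\in\mathbb R^{Nd}\times\mathbb R^{Nd}\times\mathcal S^\perp$, the conditional laws of $Z^{j+D}$ and $Z^{j+D}+\Phi$ given $\mathcal F_j$ are within total variation distance $(\Xi\|\Phi\|/s_j)^{1/2}$.

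For the second difficulty, we show that exponential growth survives errors proportional to the step, provided that their moving average is much smaller. The proof uses a weighted energy inequality, related to the logarithmic convexity method of Agmon and Nirenberg [14].

**Lemma 3.** There is an absolute constant $\theta_0>0$, and for each $C_0\ge1$ a constant $c_0\in(0,1)$, with the following property. Let $n$ be a positive integer, $\lambda\ge1$, $\mu=\lambda/n\le c_0\lambda^{-4}$ and $\nu=\sqrt\mu$. Let $B_{-1},\dots,B_n$ be symmetric matrices of norm at most $1/4$ with $\sum_{k=0}^n\|\dot B_k\|\le\mu$. Define
$$\mu_k=\mu\Big(2-\frac kn\Big)+\sum_{i=k+1}^n\|\dot B_i\|,\qquad \omega_k=\prod_{i=0}^{k-1}(1+\mu_i)^{-1}\qquad(0\le k\le n),$$
and $\omega_k=0$ for $k>n$. Let $u^{-1}=u^0$ be a unit eigenvector of $B_{-1}$ with eigenvalue $-h\le-6\mu$, and let
$$u^{k+1}=u^k-B_ku^k+\iota^k\qquad(0\le k<n).$$
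Put
$$R^2=\|\dot u\|_\omega^2+\mu\max_{0\le k\le n}\omega_k^2\|u^k\|^2,\qquad (\mathcal L\iota)^k=\nu\sum_{i=0}^{k-1}(1-\nu)^{k-1-i}\iota^i .$$
If
$$\|\iota\|_\omega\le\theta_0R\qquad\text{and}\qquad\|\mathcal L\iota\|_\omega\le C_0\sqrt{\lambda\nu}\,R, \tag{5}$$
then $\max_{k\le n}\|u^k\|\ge\mu^2e^{\lambda/2}$.

Together, these lemmas show that negative curvature forces the iterates to travel. Let
$$\kappa_k=\lambda_{\min}\Big(\frac1N\sum_i\nabla^2f_i(x_i^k)\Big).$$

**Lemma 4.** There is an absolute constant $c_0\in(0,1)$ such that the following holds. Let $j\ge1$, $n\ge\max\{D,2\}$ and $\lambda\ge16\log n$. Suppose that $\mu=\lambda/n\le\min\{c_0\lambda^{-4},(\alpha M)^2\}$, and put $\ell=\mu/(2\alpha M_2)$. On the event that $\kappa_j\le-6\mu/\alpha$ and $s_j\ge\Xi\ell e^{-\lambda/16}$,
$$\mathbb P\Big(\sum_{k=j+1}^{j+2n}s_k\le\ell\ \Big|\ \mathcal F_j\Big)\le Ce^{-\lambda/16}.$$

We resolve the third difficulty by applying Lemma 4 at all dyadic time scales. Very small steps then grow to a useful size before the curvature has changed much. For a failure probability $\zeta\in(0,1)$, define
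$$\Lambda_0=\Gamma+\log\frac d\zeta+\log\Big(3+\frac{M^2}{M_2g_0}+\frac{M_2^2\Delta}{M^3}\Big),\qquad \Lambda_\delta=\Lambda_0+\log\frac M\delta .$$

**Theorem 2.** With probability at least $1-\zeta$, simultaneously for all $\delta\in(0,M]$ with $\delta\Lambda_\delta^4\le\gamma M/C$,
$$\#\big\{k\ge1:\lambda_{\min}(\nabla^2f(\bar x^k))\le-\delta\big\}\ \le\ C\,\frac{\gamma MM_2^2\Delta}{\delta^4}\,\Lambda_\delta^2 .$$

The count is over the whole infinite run, and the algorithm does not use $\delta$, $\zeta$, $M_2$ or $\Delta$. We record two consequences.

**Proposition 1.** Almost surely, $\nabla f(\bar x^k)\to0$, $\mathbf x_\perp^k\to0$ and $\liminf_k\lambda_{\min}(\nabla^2f(\bar x^k))\ge0$. Suppose in addition that $f$ is coercive and that $\lambda_{\min}(\nabla^2f)\ne0$ at every critical point. Then almost surely all nodes converge to a common local minimizer $x^*$, and
$$\|\mathbf x^k-x^*\|=\mathcal O\big((1-\alpha m_*/2)^{k/2}\big),\qquad m_*=\lambda_{\min}(\nabla^2f(x^*)),$$
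with a constant that depends on the run.

**Proposition 2.** For RPP-CA, the following holds with probability at least $1-\zeta$, for every $\epsilon$ such that $\delta=\sqrt{M_2\epsilon}$ is in the range of Theorem 2. If $T\ge CM\Delta\Lambda_\delta^2/\epsilon^2$, then for at least half of the times $1\le k\le T$, the point $\bar x^k$ is $\epsilon$-second-order stationary and $\|\mathbf x^k_\perp\|\le\epsilon/M$. These iterations use $\mathcal O(\sqrt\chi\,T)$ communication rounds, and here $\Gamma=\mathcal O(\log(2N)\log(2NM/\sigma_r))$.

## V. A WORST-CASE EXAMPLE

The squared logarithm in Theorem 2 is necessary. Consider the function on $\mathbb R^4$
$$F(t,y)=\varphi(t)+\sum_{l=1}^3h_l(t)(1-\cos y_l),\qquad h_l(t)=\tfrac14+\cos\big(t+\tfrac{2\pi l}3\big), \tag{6}$$
where $\varphi$ has slope $-\tau$ on a long interval. At every point of the axis $y=0$, some $y_l$ is an unstable direction. As $t$ advances, each such direction becomes stable again after amplifying the noise by a factor $e^{\mathcal O(1/\tau)}$. A slope of inverse-logarithmic size therefore keeps the iterates near the axis, while the objective decreases at a rate proportional to $\tau^2$.

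**Theorem 3.** Let $d\ge4$, $0<\delta\le M/C$ and $\Delta_0\ge C\delta^3/M_2^2$. Put
$$Q=\frac{dM}{\delta},\qquad T=\Big\lfloor\frac{\gamma MM_2^2\Delta_0}{C\delta^4}\log^2Q\Big\rfloor,$$
and suppose that $\log(2NT)\le Q^{1/4}$. For every $\mathbf L$ satisfying Assumption 3, there are objectives $f_1=\dots=f_N$ satisfying Assumptions 1–2, with $\Delta\le\Delta_0$ and $g_0\ge\delta^2/(CM_2\log Q)$, on which the algorithm (1), (2), (4) satisfies
$$\mathbb P\big(\lambda_{\min}(\nabla^2f(\bar x^k))<-\delta\ \text{ for all }k\le T\big)\ge\tfrac12 .$$

Take $\zeta=1/4$. If $\log Q\ge\Gamma$ and $M_2^2\Delta_0/M^3\le Q$, then $\Lambda_\delta=\mathcal O(\log Q)$ for this instance. Theorems 2 and 3 then agree up to an absolute constant in their common range. Even in dimension four, the factor $\log^2(1/\delta)$ cannot be removed.

## VI. CONCLUSIONS

We have shown that the step-proportional noise of RPP suffices to escape saddle points at every small accuracy in one run, while preserving exact convergence. We have also determined the worst-case number of iterates with negative curvature when $d/\delta$ is large.

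The lower bound concerns this algorithm only, and accelerated methods such as [6] have a better dependence on $\epsilon$. We do not know whether the network term $\Gamma$ is necessary. It is polylogarithmic for RPP-CA, but contains $\sqrt\gamma$ for plain RPP. We make no claim about the privacy provided by the noise.

## VII. APPENDIX

### A. Proof of Lemma 1

Decompose $\mathcal S^\perp$ into eigenspaces of $\mathbf L$. On each of them, $\mathbf G$ acts as a scalar $g\in[\alpha/2,\alpha]$, and $\rho\mathbf G\mathbf L$ acts as a scalar $m\in[c/(2\gamma),c]$. Put $b=1+\eta$ and extend the inputs by zero to $k<0$. Taking $z$-transforms gives
$$\mathcal D(z)u=-g\dot a-(1-z^{-1})(gh+me),\qquad \mathcal D(z)=z-2+z^{-1}+mb(1-z^{-1})+m .$$
The monic quadratic $z\mathcal D(z)$ is positive at $\pm1$ and has constant term $1-mb\in(0,1)$. Its roots therefore lie in the open unit disk.

For $z=e^{i\phi}$, let $r=|z-1|$ and $r_0=(m/(1-mb/2))^{1/2}\in[\sqrt m,\sqrt{2m}]$. Then
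$$\operatorname{Re}\mathcal D=(1-mb/2)(r_0^2-r^2),\qquad \operatorname{Im}\mathcal D=mb\sin\phi .$$
Use the real part when $|r-r_0|\ge m$ and the imaginary part otherwise. This gives
$$|\mathcal D|\ge\frac{r+\sqrt m}{C\Psi},\qquad \Psi:=\frac1{|r-r_0|+m}. \tag{7}$$

Let $\varkappa=1+\alpha M\le1+2cm$. On the radial segment from $e^{i\phi}$ to $e^{i\phi}/\varkappa$, both $|\mathcal D'|$ and $|1-z^{-1}|$ are at most $C(r+m)$. Thus $\mathcal D$ changes by at most $Ccm(r+\sqrt m)$ along the segment, and (7) persists when $c$ is small. In particular, the roots lie inside the circle $|z|=1/\varkappa$.

On that circle, the transfer functions from $\dot a$, $h$ and $e$ to the pair $(\dot u,\sqrt m\,u)$ are bounded by
$$C\alpha\Psi,\qquad C\alpha(r+m)\Psi,\qquad Cm(r+m)\Psi,$$
respectively. We also have
$$\Psi\le1/m,\qquad (r+m)\Psi\le C/\sqrt m,\qquad \int_{-\pi}^{\pi}\Psi^2\,d\phi\le C/m .$$
Apply Parseval's identity, using the integral bound for the initial impulse $\dot a^0=a^0$ and the supremum bounds for the other inputs. By causality, the result holds for each truncated weight $\omega_k=\varkappa^k\mathbf 1_{\{k\le T\}}$. Summing over the eigenspaces gives
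$$\|\dot{\mathbf u}\|_\omega+\sqrt{c/\gamma}\,\|\mathbf u\|_\omega\le C\sqrt c\,\Big(\|A\|_\omega+\frac{c}{M\sqrt\gamma}\|\mathbf h\|_\omega+\|\mathbf e\|_\omega\Big).$$
Insert the bounds on $\mathbf h$ and $\mathbf e$, and absorb the term in $\|\mathbf u\|_\omega$ on the left. Finally, the square of any weight is a nonnegative combination of squares of these truncated weights. The squared inequality therefore extends to all weights. ∎

### B. Proof of Theorem 1

Apply Lemma 1 to $(\mathbf x_\perp,\mathbf p)$ with
$$\mathbf a^k=\nabla\tilde f(\bar x^k),\qquad \mathbf h^k=\nabla\tilde f(\mathbf x^k)-\mathbf a^k+\mathbf r^k,\qquad t_k=s_k .$$
Here $A_0^2\le\alpha\Delta$ and $A_k\le\|\dot{\bar x}^k\|$ for $k\ge1$. Averaging (1) gives $\dot{\bar x}^{k+1}=-\alpha\nabla f(\bar x^k)+w^k$, where $w^k=-\alpha\mathbf J\mathbf h^k$. Since $s_k\le\|\dot{\bar x}^k\|+\|\dot{\mathbf x}^k_\perp\|$ and $c$ is small, we obtain
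$$
\begin{aligned}
\|s\|_\omega+\gamma^{-1/2}\|\mathbf x_\perp\|_\omega&\le C\big(\|\dot{\bar x}\|_\omega+\omega_0A_0\big),\\
\|w\|_\omega&\le Cc^2\big(\|\dot{\bar x}\|_\omega+\omega_0A_0\big).
\end{aligned}\tag{8}
$$
Smoothness and $\alpha M\le1/2$ give
$$\tfrac12\|\dot{\bar x}^{k+1}\|^2+\alpha^2\|\nabla f(\bar x^k)\|^2\le2\alpha\big(f(\bar x^k)-f(\bar x^{k+1})\big)+\|w^k\|^2. \tag{9}$$
Sum (9) over $k\le T$ and use (8) with $\omega_k=\mathbf 1_{\{k\le T\}}$. Absorb the term $Cc^4\|\dot{\bar x}\|_\omega^2$ and let $T\to\infty$. ∎

### C. Proof of Lemma 2

*Short paths.* Let $\mathsf e_i$ be the coordinate vectors of $\mathbb R^N$, and write
$$\mathbf P=-\sum_{i<l}P_{il}(\mathsf e_i-\mathsf e_l)(\mathsf e_i-\mathsf e_l)^{\mathsf T}.$$
Delete the terms with $|P_{il}|<1/(4N\gamma)$. This changes $\mathbf P$ by at most $1/(4\gamma)$ in norm. The resulting matrix $\mathbf P'$ annihilates $\mathbf 1$, and its other eigenvalues lie in $[1/(2\gamma),2]$.

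As in [15], take a Chebyshev polynomial of degree $D_0\le C\sqrt\gamma\log(2N)$ that equals $1$ at $0$ and has modulus below $1/N$ on this interval. Its value at $\mathbf P'$ has only positive entries. Hence any two nodes are joined by a path of at most $D_0$ retained pairs. On these pairs, and on the diagonal, the scalar blocks of $\mathbf G$ satisfy
$$\sigma_r|G_{li}|\ge\theta:=\alpha\sigma_r/(8N\gamma).$$

*Spreading.* For such a pair $(l,i)$, condition on $\mathcal F_k$ and on all directions of iteration $k$ except $\xi_i^k$. Then $\dot x_l^{k+1}$ is uniform in a ball of radius at least $\theta\|\dot x_i^k\|$. Since $s_1=\|\mathbf G\nabla\tilde f(0)\|\ge\alpha g_0/2$, all $s_j$ with $j\ge1$ are almost surely positive.

If $X$ is uniform in any ball of radius $a$, then $\mathbb P(\|X\|\le ta)\le t$ for $t\le1$, so $\mathbb E\|X\|^{-1/2}\le2a^{-1/2}$. Start at a node with $\|\dot x_i^j\|\ge s_j$ and iterate this bound along a path, repeating nodes as needed. With $D=D_0+3$, every node $l$ satisfies
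$$\mathbb E\big[\|\dot x_l^k\|^{-1/2}\mid\mathcal F_j\big]\le(4/\theta)^{D/2}s_j^{-1/2}\qquad(j+D_0\le k<j+D). \tag{10}$$

*Coupling.* Write $\Phi=(\Phi_1,\Phi_2,\Phi_3)$. Let two copies of the chain agree up to time $j+D_0$. We try to make their next three iterates differ by $\Phi_3-\Phi_1-\Phi_2$, $\Phi_2$ and $\Phi_1$, in that order. If this succeeds, their states at time $j+D$ differ by $\Phi$.

Use the same $\tilde\xi$ in both copies. Given success so far, (1) shows that success at iteration $k$ amounts to $\mathbf r'^k=\mathbf r^k+\boldsymbol\psi$, where $\boldsymbol\psi$ is already determined and $\|\boldsymbol\psi\|\le C\|\Phi\|/\alpha$. At node $l$ we must therefore couple the uniform laws on two balls. One has radius $\sigma_r\|\dot x_l^k\|$, and their centers and radii differ by at most $C\sqrt N\|\Phi\|/\alpha$. By comparing volumes, a maximal coupling fails with probability at most
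$$\min\Big\{1,\frac{Cd\sqrt N\|\Phi\|}{\theta\|\dot x_l^k\|}\Big\}.$$
Use $\min\{1,t\}\le\sqrt t$ and (10), and sum over the nodes and the three iterations. The claim follows with $\Xi=CdN^3(4/\theta)^{D+1}$. ∎

### D. Proof of Lemma 3

*An energy inequality.* Let $y$ be any sequence such that $y^0$ is a multiple of $u^0$. Put
$$w^k=y^{k+1}-y^k+B_ky^k\quad(k<n),\qquad Y^k=\omega_ky^k,\qquad K_k=B_k+\mu_kI .$$
By construction, $\mu\le\mu_k\le3\mu$ and
$$(1+\mu_k)\dot Y^{k+1}=-K_kY^k+\omega_kw^k,\qquad K_{k+1}\preceq K_k-\frac\mu nI,\qquad K_0\preceq B_{-1}+3\mu I .$$
Hence $E_k=\langle Y^k,K_kY^k\rangle$ satisfies
$$
\begin{aligned}
E_{k+1}-E_k+\frac\mu n\|Y^{k+1}\|^2&\le2\langle K_kY^k,\dot Y^{k+1}\rangle+\langle\dot Y^{k+1},K_k\dot Y^{k+1}\rangle\\
&\le-\tfrac34\|\dot Y^{k+1}\|^2+\omega_k^2\|w^k\|^2 .
\end{aligned}
$$
Also $E_0\le-\frac h2\|y^0\|^2$ and $E_n\ge-\frac14\|Y^n\|^2$. Summing, and using $h/4\ge\mu/n$, we obtain
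$$\frac h4\|y^0\|^2+\frac34\sum_{k=1}^n\|\dot Y^k\|^2+\frac\mu n\|y\|_\omega^2\le\|w\|_\omega^2+\frac14\omega_n^2\|y^n\|^2. \tag{11}$$
Since $1/\omega_n\ge(1+\mu)^n\ge e^{\lambda/2}$, it suffices to derive a contradiction from
$$\omega_n\max_{k\le n}\|u^k\|\le\mu^2. \tag{12}$$

*The sequence varies slowly.* First take $y=u$. Let $U=\|u\|_\omega\ge1$ and $V^2=\sum_{k=1}^n\|\dot Y^k\|^2$. Then
$$\|\dot u\|_\omega\le V+3\mu U,\qquad \max_k\|Y^k\|^2\le1+2UV,$$
so $R^2\le C(h+V^2+\mu^2U^2)$. By (5), (11) and (12), $h+V^2\le C(\theta_0^2R^2+\mu^4)$. For small $\theta_0$, these two bounds give
$$h+R^2\le C\mu^2U^2. \tag{13}$$

*Its moving average has a much smaller residual.* Now take
$$y^0=\frac{\nu}{\nu+h}u^0,\qquad y^{k+1}=(1-\nu)y^k+\nu u^k .$$
Direct substitution gives
$$w^0=\dot B_0y^0,\qquad w^{k+1}=(1-\nu)w^k+\nu\iota^k+\dot B_{k+1}y^{k+1}.$$
Thus $w^k=(\mathcal L\iota)^k+\sum_{i=0}^k(1-\nu)^{k-i}\dot B_iy^i$. We have $\|y^i\|\le\max_{k\le i}\|u^k\|$, and the weights decrease, so $\omega_i\|y^i\|\le R/\nu$. Minkowski's inequality now yields
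$$\|w\|_\omega\le\|\mathcal L\iota\|_\omega+\mu\,\nu^{-1/2}R/\nu\le2C_0\sqrt{\lambda\nu}\,R .$$

Next, $(u-y)^{k+1}=(1-\nu)(u-y)^k+\dot u^{k+1}$ and $\|u^0-y^0\|\le\sqrt{h/\nu}$. By (13),
$$\|u-y\|_\omega\le(R+\sqrt h)/\nu\le C\nu U\le U/2,$$
so $\|y\|_\omega\ge U/2$. Applying (11)–(13) to $y$ gives
$$\frac{\mu^2}{4\lambda}U^2\le CC_0^2\lambda\nu\mu^2U^2+\mu^4 .$$
Hence $1\le CC_0^2\lambda^2\nu\le CC_0^2\sqrt{c_0}$, which is false for small $c_0$. ∎

### E. Proof of Lemma 4

Condition on $\mathcal F_j$. Put $\mathbf x_*=\mathbf x^j$, $\mathbf H_*=\nabla^2\tilde f(\mathbf x_*)$ and $\nu=\sqrt\mu\le\alpha M$. On $\mathcal S=\mathbb R^d$, define
$$S=\alpha\mathbf J\mathbf H_*(\rho\mathbf L)^\dagger\mathbf H_*\mathbf J,\qquad W=(I-S)^{1/2},\qquad B_{-1}=\alpha W^{-1}\mathbf J\mathbf H_*\mathbf JW^{-1}.$$
Since $\|(\rho\mathbf L)^\dagger\|\le c/M$, we have $0\preceq S\preceq c\alpha MI$. Therefore $\lambda_{\min}(B_{-1})\le\alpha\kappa_j\le-6\mu$. Choose $v$ so that $Wv$ is a corresponding unit eigenvector, and put
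$$\Phi=\big(v,\ v,\ -(\rho\mathbf L)^\dagger\mathbf H_*v\big),\qquad t_*=\ell e^{-\lambda/4}.$$
Note that $\|\Phi\|\le C$.

Consider runs started from arbitrary states, with time relabeled to start at $0$. Call a run *stuck* if $\|\mathbf x^0-\mathbf x_*\|+\sum_{k=1}^ns_k\le\ell$.

**Claim.** Let two runs start from $Z$ and $Z+t\Phi$, where $t\ge t_*$, and use the same directions. The probability that both are stuck is at most $e^{-\lambda}$.

*Step 1: the difference of the runs.* Let $\mathbf u,\mathbf q,\hat{\mathbf r},\hat{\mathbf e}$ be the differences of their variables $\mathbf x,\mathbf p,\mathbf r,\mathbf e$, divided by $t$. These satisfy (1) with the gradient replaced by $\mathbf H_k\mathbf u^k$, where
$$\mathbf H_k=\int_0^1\nabla^2\tilde f(\mathbf x^k+\theta t\mathbf u^k)\,d\theta .$$
Moreover, $\mathbf u^{-1}=\mathbf u^0=v$, $\|\hat{\mathbf r}^k\|\le M\|\dot{\mathbf u}^k\|$ and $\|\hat{\mathbf e}^k\|\le\|\dot{\mathbf u}^k\|$. Set
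$$\mathbf H_{-1}=\mathbf H_*,\qquad B_k=\alpha W^{-1}\mathbf J\mathbf H_k\mathbf JW^{-1},\qquad \varrho_k=\alpha\|\dot{\mathbf H}_k\mathbf J\| .$$

Suppose both runs are stuck. For a block-diagonal matrix $\mathbf E$, we have $\|\mathbf E\mathbf J\|^2\le\frac1N\sum_i\|E_i\|^2$. Assumption 1 therefore gives
$$\sum_{k=0}^n\varrho_k\le\alpha M_2\ell=\mu/2,\qquad \sum_{k=0}^n\|\dot B_k\|\le\mu .$$
Also,
$$\|\mathbf u^k\|,\ \|\dot{\mathbf u}^k\|\le2e^{\lambda/4}\qquad(0\le k\le n). \tag{14}$$
Let $\omega$ and $R$ be as in Lemma 3 for the sequence $W\bar u^k$. Then $R^2\ge\mu$, $\|\dot{\bar u}\|_\omega\le2R$ and $\|\varrho\bar u\|_\omega\le\nu R$.

Apply Lemma 1 to $(\mathbf u_\perp,\mathbf q-\mathbf q^0)$ with
$$\mathbf a^k=\mathbf H_k\bar u^k-\mathbf H_*v,\qquad \mathbf h^k=\mathbf H_k\mathbf u_\perp^k+\hat{\mathbf r}^k,\qquad t_k=\|\dot{\mathbf u}^k\| .$$
Here $\mathbf a^{-1}=0$ and $\dot{\mathbf a}^k=\mathbf H_{k-1}\dot{\bar u}^k+\dot{\mathbf H}_k\bar u^k$. So $\|A\|_\omega\le2R+\nu R/(\alpha M)\le3R$. Absorbing as in (8), we obtain
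$$\|\dot{\mathbf u}\|_\omega\le CR,\qquad \|\mathbf u_\perp\|_\omega\le C\sqrt\gamma\,R, \tag{15}$$
with $C$ independent of $c$.

*Step 2: the averaged recursion.* Averaging gives $(I-S)\dot{\bar u}^{k+1}=-\alpha\mathbf J\mathbf H_k\bar u^k+g^k$ for $k<n$, where
$$g^k=-\alpha\mathbf J\mathbf H_k\mathbf u_\perp^k-S\dot{\bar u}^{k+1}+m^k,\qquad m^k=-\alpha\mathbf J\hat{\mathbf r}^k .$$
Thus $W\bar u$ obeys the recursion of Lemma 3 with $\iota=W^{-1}g$. Since $\omega_k\le2\omega_{k+1}$ for $k<n$, (15) gives
$$\|\iota\|_\omega\le C\alpha M\sqrt\gamma\,R\le Cc^2R\le\theta_0R .$$
This is the first condition in (5).

For the second condition, we use the fact that the disagreement is the increment of the dual variable. Put $\mathbf z^k=\mathbf q^k+(\rho\mathbf L)^\dagger\mathbf H_k\bar u^k$ and $\mathbf z^{-1}=0$. By the choice of $\Phi$, the identity $\mathbf u_\perp^k=\dot{\mathbf z}^k-(\rho\mathbf L)^\dagger\dot{\mathbf a}^k$ holds for all $k\ge0$. Substituting it gives
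$$g^k=\dot b^{k+1}+\varepsilon^k+m^k,$$
where $b^0=0$ and
$$
\begin{aligned}
b^{k+1}&=-\alpha\mathbf J\mathbf H_*\mathbf z^k-S\dot{\bar u}^{k+1},\\
\varepsilon^k&=\alpha\mathbf J\mathbf H_*(\rho\mathbf L)^\dagger\big[(\mathbf H_{k-1}-\mathbf H_*)\dot{\bar u}^k+\dot{\mathbf H}_k\bar u^k\big]-\alpha\mathbf J(\mathbf H_k-\mathbf H_*)\mathbf u_\perp^k .
\end{aligned}
$$

We have $\|\varepsilon^k\|\le\mu\|\dot{\bar u}^k\|+\varrho_k\|\bar u^k\|+\mu\|\mathbf u_\perp^k\|$. Since $\nu\sqrt\gamma\le1$, this gives $\|\varepsilon\|_\omega\le C\nu R$. The update equation gives
$$\rho\mathbf L\mathbf z^k=-(\mathbf G^{-1}\dot{\mathbf u}^{k+1}+\mathbf h^k)_\perp-\rho\mathbf L\big((1+\eta)\mathbf u_\perp^k+\hat{\mathbf e}^k\big).$$
Since $\mathbf z^k\in\mathcal S^\perp$, this and (15) give $\|b\|_\omega\le CR$.

The operator $\mathcal L$ is a contraction for $\|\cdot\|_\omega$, because the weights decrease. By summation by parts, it maps $(\dot b^{k+1})_k$ to $\nu(b-\mathcal Lb)$. Hence
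$$\|\mathcal L(g-m)\|_\omega\le C\nu R. \tag{16}$$

*Step 3: the noise term.* Here we do not condition on the runs being stuck. By (4), $m^k$ is symmetrically distributed given the past of both runs. We use the hyperbolic-cosine argument of Pinelis [16]. Convexity of $s\mapsto\cosh\sqrt s$ gives
$$\tfrac12\big(\cosh\|x+y\|+\cosh\|x-y\|\big)\le\cosh\|x\|\cosh\|y\|\le e^{\|y\|^2/2}\cosh\|x\| .$$
Fix $k$ and let $V_k=\nu^2\sum_{i<k}(1-\nu)^{2(k-1-i)}\|m^i\|^2$. Applying the inequality to one summand at a time yields
$$\mathbb E\big[\cosh(\theta\|(\mathcal Lm)^k\|)\,e^{-\theta^2V_k/2}\big]\le1\qquad(\theta>0).$$
Consequently, for each $\Sigma>0$,
$$\mathbb P\big(\|(\mathcal Lm)^k\|^2\ge4\lambda\Sigma,\ V_k\le\Sigma\big)\le2e^{-2\lambda}.$$

Take a union bound over $1\le k\le n$ and the at most $4\lambda$ values $\Sigma=2^ie^{-\lambda}\le2e^\lambda$ with $i\ge0$. Outside an event of probability at most $8\lambda ne^{-2\lambda}\le e^{-\lambda}$, we have
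$$\|(\mathcal Lm)^k\|^2\le8\lambda(V_k+e^{-\lambda})\quad\text{whenever }V_k\le e^\lambda .$$
If both runs are stuck, (14) ensures $V_k\le e^\lambda$ for all $k\le n$. Outside the exceptional event, it follows that
$$\|\mathcal Lm\|_\omega^2\le8\lambda\big(\nu\|m\|_\omega^2+ne^{-\lambda}\big)\le C\lambda\nu R^2 .$$
Here we used $ne^{-\lambda}\le\mu^{3/2}\le\nu R^2$.

With (16), this proves the second condition in (5) with an absolute $C_0$, which fixes $c_0$. Lemma 3 now gives $\max_k\|W\bar u^k\|\ge\mu^2e^{\lambda/2}>2e^{\lambda/4}$. This contradicts (14) and proves the Claim.

*Step 4: conclusion.* Let $\psi(Z)$ be the probability that the run from $Z$ is stuck, and let $K=\lceil e^{\lambda/16}\rceil$. The Claim and Bonferroni's inequality give, for every $Z$,
$$\sum_{i=1}^K\psi(Z+it_*\Phi)\le1+K^2e^{-\lambda}\le2 .$$
Return to the original run. Since $D\le n$, the probability in the lemma is at most $\mathbb E[\psi(Z^{j+D})\mid\mathcal F_j]$. Apply Lemma 2 to each shift $it_*\Phi$ and average over $i$. The expectation is at most
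$$2/K+(C\Xi Kt_*/s_j)^{1/2}\le Ce^{-\lambda/16}.\qquad ∎$$

### F. Proof of Theorem 2

*Scales.* For powers of two $n$, and a large absolute constant $C_1$, set
$$\lambda_n=C_1(\Lambda_0+\log n),\qquad \mu_n=\frac{\lambda_n}{n},\qquad \ell_n=\frac{\mu_n}{2\alpha M_2},\qquad \tau_n=\frac{\ell_{2n}}{4n}.$$
Call $n$ *usable* if $\lambda_n^5\le c_0n$. For large $C_1$ we have $\lambda_n\ge\max\{D,\sqrt\gamma/c\}$, so every usable $n$ meets the parameter conditions of Lemma 4. It also satisfies $n\ge2^{11}$, and hence $\lambda_{2n}\le1.1\lambda_n$. It follows that $2n$ is usable and $\ell_n/2\le\ell_{2n}\le0.55\,\ell_n$.

Call a time $j\ge1$ *$n$-active* if $j=1$ or $s_j\ge\tau_n$. For usable $n$,
$$\ell_n/\tau_n\le8n,\qquad \ell_n/s_1\le1/(\alpha^2M_2g_0).$$
So, for large $C_1$, every $n$-active time satisfies $s_j\ge\Xi\ell_ne^{-\lambda_n/16}$. By Theorem 1, the number of $n$-active times is always at most
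$$1+C\alpha\Delta/\tau_n^2\le Cn^4\big(1+M_2^2\Delta/M^3\big).$$
Sum the conditional probabilities of Lemma 4 over all $j$ and all usable $n$. For large $C_1$, with probability at least $1-\zeta$, the implication
$$j\text{ is }n\text{-active and }\kappa_j\le-\frac{6\mu_n}{\alpha}\quad\Longrightarrow\quad\sum_{k=j+1}^{j+2n}s_k>\ell_n \tag{17}$$
holds for all $j$ and all usable $n$. This event does not involve $\delta$. The rest of the proof is deterministic, given (17) and the positivity of all steps.

Fix $\delta$, and let $n_0$ be the least power of two with $\mu_{n_0}\le\alpha\delta/24$. Then
$$\lambda_{n_0}\le C\Lambda_\delta,\qquad n_0\le\frac{C\Lambda_\delta}{\alpha\delta},\qquad \frac{\delta}{96M_2}\le\ell_{n_0}\le\frac{\delta}{48M_2}.$$
The restriction on $\delta$ makes $n_0$ usable. Call $k\ge1$ *bad* if $\kappa_k\le-\delta/2$. Note that $|\kappa_k-\kappa_{k-1}|\le M_2s_k$.

*Small steps grow before a bad time occurs.* Let $I$ be a maximal interval of times $k\ge1$ with $\kappa_k\le-\delta/4$, and let $a$ be its first element. For dyadic $n\ge n_0$, let $t_n$ be the first $n$-active time at or after $a$, or $\infty$ if there is none. Then $t_{2n}\le t_n$. Since $s_a>0$, we have $t_n=a$ for large $n$.

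If $t_{2n}\in I$, then by (17) one of the next $4n$ steps exceeds $\tau_n$, so $t_n\le t_{2n}+4n$. The steps at times in $[t_{2n},t_n)$ therefore have total length at most $4n\tau_n=\ell_{2n}$. Summing over dyadic $n\ge n_0$ gives
$$\sum_{k\in I,\ k<t_{n_0}}s_k\le2\ell_{n_0}\le\frac{\delta}{24M_2}.$$
If this sum is nonempty, then $a>1$ and $\kappa_{a-1}>-\delta/4$. So no time in $I$ before $t_{n_0}$ is bad.

*Counting.* For a bad time $k\in I$, let $j\in I$ be the last $n_0$-active time with $j\le k$. By (17), the $2n_0$ steps after $j$ have total length above $\ell_{n_0}$. One of them exceeds $\ell_{n_0}/(2n_0)\ge\tau_{n_0}$ and so is active. Thus $k<j+2n_0$, and Cauchy–Schwarz gives
$$\sum_{i\ge1,\ |i-k|\le2n_0}s_i^2\ge\frac{\ell_{n_0}^2}{2n_0}.$$
Sum over all bad $k$ and use Theorem 1. The number of bad times is at most
$$\frac{Cn_0^2\,\alpha\Delta}{\ell_{n_0}^2}\le\frac{CM_2^2\Delta\Lambda_\delta^2}{\alpha\delta^4}.$$

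Finally, if $\lambda_{\min}(\nabla^2f(\bar x^k))\le-\delta$ and $k$ is not bad, then $M_2\|\mathbf x_\perp^k\|\ge\delta/2$. By Theorem 1 this happens at most $CM_2^2\Delta/(M\delta^2)$ times. Since $\delta\le M$, this is within the claimed bound. ∎

### G. Proofs of Propositions 1 and 2

The first assertion of Proposition 1 follows from Theorems 1 and 2 by letting $\zeta\to0$.

For the second, (8) and (9) give $f(\bar x^k)\le f(0)+C\Delta$, so $\bar x^k$ has a limit point $x^*$. By the first assertion, $x^*$ is critical and $m_*>0$. The gradient norm is bounded away from zero on every small closed annulus around $x^*$. Since the gradients and the steps tend to zero, the iterates eventually cannot cross such an annulus. Hence $\bar x^k\to x^*$.

For large $k$, the gap $F_k=f(\bar x^k)-f(x^*)$ satisfies $0\le m_*F_k\le\|\nabla f(\bar x^k)\|^2$. Put $\varkappa=(1-\alpha m_*/2)^{-1/2}\le1+\alpha M$. Then (9) gives
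$$2\alpha F_{k+1}+\tfrac12\|\dot{\bar x}^{k+1}\|^2\le2\alpha\varkappa^{-2}F_k+\|w^k\|^2 .$$
Multiply by $\varkappa^{2k+2}$, sum, and absorb the terms in $w$ using (8) with $\omega_k=\varkappa^k\mathbf 1_{\{k\le T\}}$. The finitely many early terms contribute a constant independent of $T$. Thus $\sum_k\varkappa^{2k}s_k^2<\infty$, which gives the stated rate.

For Proposition 2, we have $\gamma<5$. By Theorem 1, at most $CM\Delta/\epsilon^2$ times violate the gradient or consensus requirement. By Theorem 2, at most $CM\Delta\Lambda_\delta^2/\epsilon^2$ times violate the curvature requirement. ∎

### H. Proof of Theorem 3

*The instance.* The hypotheses ensure that $Q$ exceeds any prescribed absolute constant. Put
$$\tau=\frac{500}{\log Q},\qquad \ell=\frac{C_2\delta}{M_2},\qquad t_{\max}=\frac{\Delta_0}{32\delta\ell^2\tau},\qquad \vartheta=8\alpha\delta .$$
In (6), let $\varphi(0)=0$. Let $\varphi'$ equal $-\tau$ on $(-\infty,t_{\max}]$, equal $0$ on $[t_{\max}+1,\infty)$, and follow a fixed smooth monotone profile in between. The first three derivatives of $F$ are then bounded by absolute constants.

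Write $x_{[4]}$ for the first four coordinates of $x$, and take
$$f_i(x)=f(x)=8\delta\ell^2F(x_{[4]}/\ell).$$
Assumption 1 holds for a large absolute $C_2$ and $\delta\le M/C$. Also, $g_0=8\delta\ell\tau$ and $F\ge-\tau(t_{\max}+1)-5$. Hence $\Delta\le\Delta_0/4+C\delta\ell^2\le\Delta_0$.

*Reduction to perturbed gradient descent.* Fix a time $j$ and use the weight $\omega_k=(1+\alpha M)^{k-j}\mathbf 1_{\{k\le j\}}$, for which $\sum_k\omega_k^2\le C\gamma$. The objectives are identical, so (8) holds with $A_0=0$. Since $\alpha\|\nabla f\|\le C\vartheta\ell$, the averaged recursion and (8) give
$$s_j\le\|s\|_\omega\le C\sqrt\gamma\,\vartheta\ell .$$

A coordinate of a uniform point in the unit ball exceeds $t$ in modulus with probability at most $2e^{-dt^2/2}$. So, with probability at least $3/4$, every direction drawn up to time $T$ has first four coordinates of norm at most
$$\varsigma=C\sqrt{\log(2NT)/d}.$$
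On this event, apply Lemma 1 to the first four coordinates, with $t_k=\varsigma s_k$. The disagreement in these coordinates at each time $j\le T$ is at most $C\varsigma\gamma\vartheta\ell\le C\varsigma\ell\delta/M$. Therefore $X^k=\bar x^k_{[4]}/\ell=(t^k,y^k)$ satisfies
$$X^{k+1}=X^k-\vartheta\nabla F(X^k)+b^k+m^k,$$
where $\|b^k\|\le C\vartheta\varsigma\delta/M$, and $m^k=-\alpha(\mathbf J\mathbf r^k)_{[4]}/\ell$ satisfies $\|m^k\|\le C\vartheta\varsigma$.

Multiply $m^k$ by the indicator that the directions of iteration $k$ obey the bound $\varsigma$. By symmetry, the result is a bounded martingale difference. Let $n=\lceil2\pi/(\vartheta\tau)\rceil$, and apply Azuma's inequality with a union bound. With overall probability at least $1/2$, every sum of $b^k+m^k$ over at most $n$ consecutive times before $T$ has norm at most
$$\frac{C\log(2NT)}{\tau\sqrt Q}\le\varepsilon:=Q^{-1/8}.$$

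*Induction over blocks of $n$ steps.* Put $E=e^{14/\tau}\ge(1+2\vartheta)^n$. For large $Q$, we have $3\varepsilon E^2\le\tau$. We show that $|y_l|\le2\varepsilon E$ at the start of each block, for as long as $t\le t_{\max}$ and the time does not exceed $T$. This holds at time $0$.

Index time from the start of a block. Each $y=y_l$ satisfies $y^{i+1}=a_iy^i+\Sigma^{i+1}-\Sigma^i$, where $\Sigma^0=0$, $|\Sigma^i|\le\varepsilon$ and
$$a_i=1-\vartheta h_l(t^i)\frac{\sin y^i}{y^i},\qquad |a_i-1|\le2\vartheta .$$
The sequence $y-\Sigma$ obeys the same linear recursion with input $(a_i-1)\Sigma^i$. Therefore
$$\Big|y^i-y^0\prod_{k<i}a_k\Big|\le\varepsilon E\qquad(i\le n). \tag{18}$$
In particular, $|y_l^i|\le3\varepsilon E^2\le\tau$ throughout the block.

It follows that $\partial_tF=-\tau+\mathcal O(\tau^2)$ there, so $t^i=t^0+i\vartheta\tau+\mathcal O(\tau)$. The block thus covers one period of $h_l$, up to $\mathcal O(\tau)$. The mean of $h_l(t^i)\sin(y^i)/y^i$ over the block is $\frac14+\mathcal O(\tau)\ge\frac18$. Hence
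$$0<\prod_{k<n}a_k\le e^{-\vartheta n/8}\le\tfrac12,$$
and (18) gives $|y^n|\le2\varepsilon E$. This closes the induction.

Each block advances $t$ by at most $7$. So $t\le t_{\max}$ holds for all times up to $T$, because
$$n\Big\lfloor\frac{t_{\max}}7\Big\rfloor\ge\frac{M_2^2\Delta_0}{C\alpha\delta^4\tau^2}\ge T .$$
At each of these times, some $l$ has $h_l(t)\le-\frac14$, and $|y_l|\le\tau$. The corresponding diagonal entry of $\nabla^2f$ is at most $-2\delta\cos\tau<-\delta$. ∎
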